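# Empirical Risk Minimization without Variance and without Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of Catoni's estimate of the risk when the losses have only a $p$-th moment, $1<p<2$. Existing guarantees control this estimate over the whole class and therefore contain a complexity term. We ask whether that term is needed when the losses are convex and a ridge penalty is added. The answer depends on the smoothness of the influence function $\phi$. Suppose that $\phi'$ is bounded and Hölder continuous of order $p-1$. Then, in any dimension, the estimate has error $O((\log(1/\delta)/n)^{1-1/p})$ simultaneously at all stationary points of the nonconvex penalized objective, even when uniform convergence fails. Consequently the global minimizer is minimax optimal, and the other stationary points obey a sharp bound with the factor $\delta^{-1/p}$. The order $p-1$ cannot be lowered. For every smaller order there is an admissible influence function whose minimizer loses a power of $n$, whatever the penalty level. The two standard influence functions lie exactly at this threshold.

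## 1 Introduction

When losses are heavy-tailed, a few observations can dominate their average, and the minimizer of that average is unreliable. One remedy is to estimate each risk robustly and minimize the estimates.

Let $X,X_1,\dots,X_n$ be i.i.d. and let $\{f_w:w\in W\}$ be a family of losses. Write $m_w=\mathbb E f_w(X)$ and $m^*=\min_W m_w$. The estimate $\hat\mu_w$ of Catoni (2012) is the root of
$$\sum_{i=1}^n\phi\big(\alpha(f_w(X_i)-\mu)\big)=0, \tag{1}$$
where $\phi$ is an influence function and $\alpha>0$. Fang, Li and Samorodnitsky (2023) analysed its minimizer under a $p$-th moment condition with $p\in(1,2)$. For kernel learning they used a penalized objective of the form
$$J_\lambda(w)=\hat\mu_w+\tfrac\lambda2\|w\|^2. \tag{2}$$
Their bounds involve chaining functionals $\gamma_{\beta,p}$ of the class and hold for every admissible $\phi$ satisfying a Hölder condition. They also proposed gradient methods that seek stationary points of the estimated risk.

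**Generic Example.** Convexity does not make a class small. Let $W$ be the unit ball of $\mathbb R^d$ with $d=2^n$, let $X$ be uniform on $\{0,1\}^d$, and let $f_w(X)=\|X\odot w\|$, where $\odot$ is the coordinatewise product (Shalev-Shwartz et al., 2010). With probability above $1/2$, some coordinate $j$ vanishes in all observations. Then $\hat\mu_{e_j}=0$, while $m_{e_j}=1/2$ and $m^*=0$. So uniform convergence fails, and an unpenalized minimizer can have constant excess risk.

For bounded losses and the sample mean, a ridge penalty repairs this, because the minimizer of a strongly convex objective is stable. Catoni's estimate does not preserve convexity, so that argument does not apply to (2). We therefore ask:

*Does the penalized Catoni risk learn convex losses with no complexity term, and does the answer depend on which admissible $\phi$ is used?*

We show that it does if $\phi'$ is bounded and $(p-1)$-Hölder, and that no smaller order suffices.

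**Literature Review.** Earlier work falls into two groups.

The first group uses empirical processes. Brownlees, Joly and Lugosi (2015) introduced the minimization of Catoni's estimate under finite variance, and Fang, Li and Samorodnitsky (2023) treated infinite variance. Related robust estimates were studied by Mathieu and Minsker (2021), and truncated losses by Zhang and Zhou (2018) and Chen et al. (2021). For trimmed means, Oliveira and Resende (2023) obtained the optimal confidence term plus the expected supremum of the empirical process. That supremum is of constant order in the example above.

The second group uses stability (Bousquet and Elisseeff, 2002; Shalev-Shwartz et al., 2010). High-probability bounds with additional logarithmic factors were proved by Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). They require bounded losses and a uniformly stable algorithm.

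| | Sample mean, bounded losses | Robust risk estimate, heavy tails |
|---|---|---|
| General class, complexity term | classical theory | Brownlees et al.; Fang et al.; Oliveira and Resende |
| Convex losses, no complexity term | Shalev-Shwartz et al.; Feldman and Vondrák | this paper |

*Table 1: Guarantees for minimizers of an estimated risk.*

Stochastic gradient methods that use each observation once already achieve dimension-free rates under heavy tails, with weaker moment assumptions than ours (Vural et al., 2022; Liu and Zhou, 2023; Zhang et al., 2026). Those results do not cover an objective that reuses the data. To our knowledge, both the bound over all stationary points and the smoothness threshold are new.

**Technical Overview.** We replace stability by a covering property. Hold out a block of observations. We show that every stationary point for the full sample is close to a member of a short list that does not depend on the block.

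The list is built by successive refinement. A guess of the vector of losses at a stationary point defines a strongly convex surrogate problem. If the guess has error $\Delta$ in the normalized sample $L_p$ distance, the solution of the surrogate is within about $\Delta^{p/2}$ of the stationary point. This step uses the Hölder continuity of $\phi'$. Linearizing the losses at that solution gives a better guess, up to a choice from a small net.

We then chain over nested blocks of observations. The recursive splitting of the sample comes from Feldman and Vondrák (2019) and Bousquet, Klochkov and Zhivotovskiy (2020). Linearization at a population minimizer, with a nonnegative remainder, is also used by Carmon, Livni and Yehudayoff (2024). Our counterexample combines a rough influence function with the code-based losses of Feldman (2016).

**Notations.** We write $q=p/(p-1)$. The letter $C$ denotes constants that depend only on $p$ and on the constant $H$ in A2 below. The point $w^*$ is a fixed minimizer of the risk. All selections are taken to be measurable.

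**Organization.** Section 2 gives the setting and Section 3 the main results. Section 4 states the lemmas on stationary points behind them. Section 5 gives examples and Section 6 concludes. Proofs are in the appendix.

## 2 Penalized Catoni Risk with $p\in(1,2)$

We call $\phi$ *admissible* if it is continuous, nondecreasing and satisfies
$$-\log(1-x+C_p|x|^p)\le\phi(x)\le\log(1+x+C_p|x|^p). \tag{3}$$
Here $C_p=\big(\frac{p-1}{p}\big)^{p/2}\big(\frac{2-p}{p-1}\big)^{(2-p)/2}$, as in Fang, Li and Samorodnitsky (2023). If (1) has an interval of roots, $\hat\mu_w$ is its midpoint.

Let $W$ be a closed convex subset of the unit ball of a separable Hilbert space $\mathcal H$. We use two assumptions.

**A1.** For each $x$, the map $w\mapsto f_w(x)$ is convex and $L(x)$-Lipschitz on $\mathcal H$, and $|f_w(x)|\le L(x)$ for $w\in W$. Moreover, $\mathbb E L(X)^p\le v$.

**A2.** The function $\phi$ is admissible and differentiable, with $\phi'\le H$ and
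$$|\phi'(x)-\phi'(y)|\le H|x-y|^{p-1}\qquad\text{for all }x,y.$$

**Remark 2.1.** The widest and narrowest influence functions have derivatives
$$\phi_{\rm wide}'(x)=\frac{1+pC_p|x|^{p-1}}{1+|x|+C_p|x|^p},\qquad \phi_{\rm narrow}'(x)=\frac{(1-pC_p|x|^{p-1})_+}{1-|x|+C_p|x|^p}.$$
Both satisfy A2. Because of the cusp at zero, neither derivative is Hölder of any higher order.

Given $\delta\in(0,1)$, set
$$k=\log(4/\delta),\qquad \alpha=\Big(\frac{k}{nv}\Big)^{1/p},\qquad \rho=v^{1/p}\Big(\frac kn\Big)^{1/q}. \tag{4}$$
Let $\mathcal S$ be the random set of all $w\in W$ such that
$$\liminf_{s\downarrow0}\frac{J_\rho(w+s(u-w))-J_\rho(w)}{s}\ge-v^{-1/p}\rho^2\|u-w\|\qquad\text{for all }u\in W. \tag{5}$$
We call its elements *stationary points*. It contains every local minimizer of $J_\rho$. It also contains every point at which $J_\rho$ has a gradient of norm at most $v^{-1/p}\rho^2$, which is what a gradient method looks for.

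A global minimizer of $J_\lambda$ always exists. Indeed, $\hat\mu_w$ is a continuous nondecreasing function of the $n$ losses, so $J_\lambda$ is weakly lower semicontinuous.

## 3 Bounding $m_{\hat w}-m^*$

### 3.1 Smooth $\phi$

Although the estimate may be inaccurate on $W$, it is accurate on all of $\mathcal S$.

**Theorem 3.1.** *Assume A1, A2 and $n\ge Ck$. With probability at least $1-\delta$,*
$$\sup_{w\in\mathcal S\cup\{w^*\}}|\hat\mu_w-m_w|\le C\,v^{1/p}\Big(\frac{\log(4/\delta)}{n}\Big)^{1-1/p}.$$

This is the order of the error of Catoni's estimator for a single fixed loss. In particular, the training value $\hat\mu_w$ gives a confidence interval for the risk of whichever stationary point an optimizer returns.

**Theorem 3.2.** *Under the same assumptions, the following hold with probability at least $1-\delta$.*

*(a) Every global minimizer $\hat w$ of $J_\rho$ satisfies $m_{\hat w}-m^*\le C\rho$.*

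*(b) Every $w\in\mathcal S$ satisfies $m_w-m^*\le C\rho+Cv^{1/p}n^{-1/q}\delta^{-1/p}$.*

**Remark 3.1.** For small $\delta$, the rate in (a) is minimax optimal already for linear losses on $[-1,1]$, by the two-point argument of Devroye et al. (2016, Theorem 3.1). It contains no dimension, no entropy and no factor $\log n$.

**Remark 3.2.** Both theorems also hold with the truncated risk $(n\alpha)^{-1}\sum_i\phi(\alpha f_w(X_i))$ in place of $\hat\mu_w$. In the proofs, the centering $z$ inside $\phi$ is then zero, and the weights need no normalization.

The polynomial dependence on $\delta$ in (b) is necessary.

**Proposition 3.3.** *Assume A2, $v=1$ and $n^{1-p}\le\delta\le1/8$. There are linear losses on $W=[0,1]$ satisfying A1 for which, with probability at least $\delta$, $J_\rho$ has a strict local minimizer with excess risk at least $n^{-1/q}\delta^{-1/p}/16$.*

### 3.2 Rough $\phi$

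The bounds of Fang, Li and Samorodnitsky (2023) have the same order for all Lipschitz admissible functions satisfying their Hölder condition. In our setting these functions behave differently.

**Theorem 3.4.** *Let $0<\gamma<p-1$. There exist $\epsilon>0$ and an admissible $\phi$, whose derivative is bounded and $\gamma$-Hölder, with the following property. Fix $\delta$, let $v=1$, and take $\alpha$ as in (4). For all large $n$ and every $\lambda\ge0$, there is a problem satisfying A1, in dimension at most $n$, such that with probability at least $1/2$ every global minimizer $\hat w$ of $J_\lambda$ satisfies*
$$m_{\hat w}-m^*\ge n^{-1/q+\epsilon}.$$

**Remark 3.3.** This $\phi$ is Lipschitz and equals $\phi_{\rm wide}$ outside a neighbourhood of zero, so it satisfies the Hölder condition of Fang, Li and Samorodnitsky (2023). It estimates each fixed risk at the optimal rate. The loss comes from overfitting: small bumps in $\phi$ create exponentially many competing minima, and the sample selects one whose risk it underestimates.

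## 4 Working with $\mathcal S$

In this section A1 and A2 hold and $n\ge Ck$. Dividing the losses by $v^{1/p}$, we take $v=1$. Then $n\alpha^p=n\alpha\rho=k$.

Let $t(x)$ be the smallest integer power of two that is at least $\alpha\max\{L(x),1\}$. Put $t_i=t(X_i)$ and $\ell_i(w)=\alpha f_w(X_i)$. Then $\ell_i$ is $t_i$-Lipschitz, $|\ell_i|\le t_i$ on $W$, and
$$t_i\ge\alpha,\qquad n\,\mathbb E t_1^p\le8k. \tag{6}$$
Since $\mathbb E\prod_i(1+t_i^p)\le e^{8k}$, the event
$$\Omega=\Big\{\sum_i\log(1+t_i^p)\le9k\Big\}$$
has probability at least $1-e^{-k}$. Write $\bar t_i=\min\{t_i,1\}$. On $\Omega$,
$$\sum_i\bar t_i^{\,p}\le18k,\qquad\sum_i\bar t_i\le18n\alpha,\qquad\sum_i\bar t_i^{\,p-1}\le18n\rho. \tag{7}$$
The first bound uses $\log(1+x)\ge\min\{x,1\}/2$. The other two follow from it by Hölder's inequality.

**Lemma 4.1.** *Put $z(w)=\alpha\hat\mu_w$ and $a_i(w)=\phi'(\ell_i(w)-z(w))$. On $\Omega$, every $w\in W$ satisfies*
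$$|z(w)|\le19\alpha,\qquad|a_i(w)-1|\le C\bar t_i^{\,p-1},\qquad\Big|nz(w)-\sum_{i:\,t_i\le1}\ell_i(w)\Big|\le Ck. \tag{8}$$
*Moreover, for $w\in\mathcal S$ and $u\in W$,*
$$\sum_ia_i(w)\big(\ell_i(u)-\ell_i(w)\big)+\frac k2\big(\|u\|^2-\|w\|^2\big)\ge-Ck\rho\|u-w\|. \tag{9}$$

In the next two lemmas we condition on $(t_1,\dots,t_n)$ and assume that $\Omega$ holds. The observations remain independent. The letter $t$ ranges over the values of $t(X)$, and
$$F_t(w)=\alpha\,\mathbb E[f_w(X)\mid t(X)=t].$$
Since $p<2$, we can fix exponents satisfying
$$p-1<\beta<\frac p2,\qquad\frac{2\beta(2-p)}p<\eta<2-p.$$
Put $\kappa=(2-p-\eta)/2>0$, $U_t=kt^{-\eta}$ and $r_t=\max\{t^\beta,\rho\}$. Finally, $t_0\in(0,1)$ is a sufficiently small constant depending only on $p$ and $H$.

**Lemma 4.2.** *Let $t\le t_0$ and $r\in[r_t,1]$. Let $I\subset\{i:t_i=t\}$ satisfy $|I|\le19kt^{-p}r^2$. There is a set $\mathcal N_I\subset W$, not depending on $(X_i)_{i\in I}$, with $|\mathcal N_I|\le e^{U_t}$ and the following property. With probability at least $1-2e^{-U_t}$, every point of $\mathcal S$ is within distance $Cr$ of $\mathcal N_I$.*

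Applying this lemma to nested blocks gives the main deviation bound.

**Lemma 4.3.** *With probability at least $1-e^{-k}$,*
$$\sup_{w\in\mathcal S\cup\{w^*\}}\Big|\sum_{i:\,t_i\le t_0}\big(\ell_i(w)-F_{t_i}(w)\big)\Big|\le Ck.$$

## 5 Illustrative Examples

**Missing coordinates.** Suppose that a vector $Z$ is observed only on a random set of coordinates, described by a binary mask $M$. Let $f_w(X)=\|M\odot(w-Z)\|$. Then A1 holds with $L=1+\|Z\|$. So $\mathbb E\|Z\|^p<\infty$ suffices for Theorem 3.2 in every dimension.

The case $Z=0$ is the generic example. There the point $se_j$ has estimation error $s/2$ and satisfies (5) with tolerance $\rho s$. Hence the order of the tolerance in (5) cannot be increased in Theorem 3.1.

**Worst case over scenarios.** Suppose that each observation specifies a bounded set $A(X)\subset\mathcal H\times\mathbb R$, and let
$$f_w(X)=\sup_{(z,y)\in A(X)}(\langle w,z\rangle+y).$$
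Structured hinge losses have this form. A1 holds with $L=\sup_{A(X)}(\|z\|+|y|)$, and the bounds do not depend on the number of scenarios.

**Kernel learning.** Let $\mathcal H$ be a separable reproducing kernel Hilbert space with kernel $K$, and let $f_w(Z,Y)=|Y-w(Z)|$. Then A1 holds with $L=|Y|+K(Z,Z)^{1/2}$. No eigenvalue decay or covering condition is needed. For this particular class, the contraction principle also yields a dimension-free uniform bound. No such bound holds for the first two examples in general.

## 6 Conclusions

For convex losses, a ridge penalty removes the complexity term from Catoni risk minimization, even though the objective remains nonconvex. The risk is estimated at the optimal rate at every stationary point, and the global minimizer has optimal excess risk. The critical Hölder order for $\phi'$ is $p-1$.

Two questions remain open. Our proof uses a moment of the Lipschitz constant, and we do not know whether a moment of the gradient at each fixed point would suffice. We also do not know the exact rate below the threshold.

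## References

- Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
- Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *COLT*.
- Brownlees, C., Joly, E. and Lugosi, G. (2015). Empirical risk minimization for heavy-tailed losses. *Ann. Statist.* 43.
- Carmon, D., Livni, R. and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.
- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- Chen, P., Jin, X., Li, X. and Xu, L. (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electron. J. Stat.* 15.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.
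- Fang, G., Li, P. and Samorodnitsky, G. (2023). Empirical risk minimization for losses without variance. arXiv:2309.03818.
- Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*.
- Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*.
- Liu, Z. and Zhou, Z. (2023). Stochastic nonsmooth convex optimization with heavy-tailed noises. arXiv:2303.12277.
- Mathieu, T. and Minsker, S. (2021). Excess risk bounds in robust empirical risk minimization. *Inf. Inference* 10.
- Oliveira, R. I. and Resende, L. (2023). Trimmed sample means for robust uniform mean estimation and regression. arXiv:2302.06710.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K. (2010). Learnability, stability and uniform convergence. *J. Mach. Learn. Res.* 11.
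- von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.
- Vural, N. M., Yu, L., Balasubramanian, K., Volgushev, S. and Erdogdu, M. A. (2022). Mirror descent strikes again: optimal stochastic convex optimization under infinite noise variance. *COLT*.
- Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H. and Lin, Z. (2026). Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
- Zhang, L. and Zhou, Z.-H. (2018). $\ell_1$-regression with heavy-tailed distributions. *NeurIPS*.

## A Proof of Results in Section 3

**Proof of Theorem 3.1.** We use the notation of Section 4. Let $\pi_t=\mathbb P(t(X)=t)$ and $N_t=\#\{i:t_i=t\}$. By Bernstein's inequality,
$$|N_t-n\pi_t|\le\sqrt{2n\pi_tU_t}+U_t\qquad\text{for all }t\le t_0,$$
except with probability $\sum_{t\le t_0}2e^{-U_t}$. This is at most $e^{-k}$ for small $t_0$. Since $n\pi_t\le8kt^{-p}$ by (6), on this event
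$$\sum_{t\le t_0}t\,|N_t-n\pi_t|\le k\sum_{t\le t_0}(4t^\kappa+t^{1-\eta})\le Ck.$$
By (6) and (7), on $\Omega$ we also have
$$\sum_{t>t_0}n\pi_tt\le8kt_0^{1-p},\qquad\sum_{i:\,t_0<t_i\le1}t_i\le18kt_0^{1-p}.$$
Now $n\alpha m_w=\sum_tn\pi_tF_t(w)$, and $|F_t|\le t$ on $W$. Combining these bounds with Lemma 4.3 gives, with probability at least $1-3e^{-k}=1-3\delta/4$,
$$\Big|\sum_{i:\,t_i\le1}\ell_i(w)-n\alpha m_w\Big|\le Ck\qquad\text{for all }w\in\mathcal S\cup\{w^*\}. \tag{10}$$
By (8), it follows that $|\hat\mu_w-m_w|\le Ck/(n\alpha)=C\rho$ for these $w$. ∎

**Proof of Theorem 3.2.** We work on the event of the previous proof. Since $\hat w\in\mathcal S$,
$$m_{\hat w}\le\hat\mu_{\hat w}+C\rho\le\hat\mu_{w^*}+\rho/2+C\rho\le m^*+C\rho.$$
This proves (a).

For (b), take $u=w^*$ in (9). For the indices with $t_i\le1$, replacing $a_i(w)$ by $1$ changes the sum by at most $C\sum_i\bar t_i^{\,p}\le Ck$. For the other indices we use $a_i(w)\le H$. Hence
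$$\sum_{i:\,t_i\le1}\big(\ell_i(w)-\ell_i(w^*)\big)\le Ck+2HT,\qquad T=\sum_it_i\mathbf 1\{t_i>1\}.$$
By (6), $\mathbb ET\le8k$. The von Bahr–Esseen inequality states that $\mathbb E|\sum Y_i|^p\le2\sum\mathbb E|Y_i|^p$ for independent centered variables. It gives $\mathbb E|T-\mathbb ET|^p\le64k$. Therefore $T\le8k+(256k/\delta)^{1/p}$ with probability at least $1-\delta/4$. Apply (10), divide by $n\alpha$, and use $k^{1/p}/(n\alpha)=n^{-1/q}$. ∎

**Proof of Proposition 3.3.** Let $X$ be Bernoulli with mean $\pi=2\delta/n$. Put $B=\pi^{-1/p}/2$ and
$$f_w(X)=wB\Big(X-\frac1{2n}\Big).$$
Since $\delta\ge n^{1-p}$, we have $B\le n/2$. So A1 holds with $L=BX+1/4$.

With probability at least $1-e^{-2\delta}\ge\delta$, some $X_i$ equals one. All losses vanish at $w=0$, and $\phi'(0)=1$ by (3). The implicit function theorem then shows that the right derivative of $J_\rho$ at zero is $\frac Bn(\sum_iX_i-\frac12)>0$. Thus zero is a strict local minimizer. Its excess risk is
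$$m_0-m_1=\frac Bn\Big(\frac12-2\delta\Big)\ge\frac B{4n}\ge\frac1{16}n^{-1/q}\delta^{-1/p}.\qquad∎$$

**Proof of Theorem 3.4.** Fix $a>0$ with $(1+a)(1+\gamma)\le p$ and $a<1-p/2$. In particular, $a<p-1$.

*Step 1: the influence function.* Near zero, the two bounds in (3) equal $x\mp C_p|x|^p+O(x^2)$, so the identity lies between them. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. For small $x_0>0$, define
$$\phi_0(x)=\chi(x/x_0)\,x+\big(1-\chi(x/x_0)\big)\phi_{\rm wide}(x).$$
This function satisfies (3), and its derivative is $1+O(x_0^{p-1})$ on $[-2x_0,2x_0]$. So it is admissible, it has a bounded Lipschitz derivative, and it is the identity on $[-x_0,x_0]$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-0.9,0.9]$, and zero outside $[-0.95,0.95]$. With $c_0=C_p/2$, put
$$\phi(x)=\phi_0(x)+c_0\sum_{j\ge j_0}2^{-jp}\,\omega\big(2^{j(1+a)}(x-2^{-j})\big).$$
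For large $j_0$, the bumps have disjoint supports in $(0,x_0)$ and stay below the upper bound in (3). The derivative of the $j$-th bump is $O(2^{-j(p-1-a)})$, so $\phi$ is increasing. The $\gamma$-Hölder seminorm of that derivative is $O(2^{-j(p-(1+a)(1+\gamma))})=O(1)$. Since the supports are disjoint, $\phi'$ is bounded and $\gamma$-Hölder.

For large $n$, choose $b\in(1/4,1/2]$ so that $x_*=\alpha b/2$ is the center of a bump. Put
$$h=bx_*^a\asymp n^{-a/p},\qquad\lambda_1=\rho h^{-1/(2q)}.$$
Note that $\rho=o(h)$, so $\lambda_1\to0$. We show that the excess risk is at least a constant multiple of $\lambda_1$. This proves the theorem with $\epsilon=a/(3pq)$.

*Step 2: large penalties.* Suppose that $\lambda\ge\lambda_1$. Take $W=[0,1]$ and the deterministic loss $f_w=-\lambda_1w/2$. Then $\hat w=\lambda_1/(2\lambda)\le1/2$, and its excess risk is at least $\lambda_1/4$.

*Step 3: the instance for small penalties.* Suppose that $\lambda<\lambda_1$. Put
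$$d=\lceil h^{-2+1/q}\rceil,\qquad r=h\sqrt d\sim h^{1/(2q)}.$$
Then $\lambda r^2=o(\rho)$. Also $\sqrt{d/n}=o(\rho)$, because $a<1-p/2$.

By the Gilbert–Varshamov bound there is a set $\Theta\subset\{-1,1\}^d$ with $|\Theta|\ge e^{d/8}$ whose distinct elements have inner product at most $d/2$. Let $W=h\cdot\operatorname{conv}(\Theta\cup\{0\})$.

Let $X=(\sigma,K,\xi,A)$ have the following independent components:

- $\sigma$ is a uniform sign;
- $K$ is uniform on $\{1,\dots,d\}$;
- $\xi$ is Bernoulli with mean $\pi=d/(100n)$;
- $A$ is a uniformly random subset of $\Theta$.

With $B=\pi^{-1/p}/2$, define
$$f_w(X)=\frac\sigma2(b+w_K)+B\xi\max_{\theta\in A}\Big(\frac{\langle\theta,w\rangle}{\sqrt d}-\frac r2\Big)_+, \tag{11}$$
where an empty maximum is zero. A1 holds with $L=1/2+B\xi$. We have $m^*=m_0=0$ and
$$m_w\ge\frac{B\pi}2\max_{\theta\in\Theta}\Big(\frac{\langle\theta,w\rangle}{\sqrt d}-\frac r2\Big)_+. \tag{12}$$

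The following three events hold together with probability at least $0.8-o(1)$.

1. Some $\theta^\circ\in\Theta$ belongs to no set $A_i$ with $\xi_i=1$. Indeed, $\sum_i\xi_i\le d/10$ with probability at least $0.9$. Given this, the failure probability is at most $\exp(-e^{d/8}2^{-d/10})$.
2. We have $\sum_j|\sum_{i:K_i=j}\sigma_i|\le10\sqrt{nd}$, by Markov's inequality. Hence the sample mean of the first term of (11) is $o(\rho)$, uniformly on $W$.
3. For every $j$, at least $n/(4d)$ observations have $K_i=j$ and $\sigma_i=1$, by Chernoff's bound.

*Step 4: the minimizer.* For $|\mu|\le\rho$, the numbers $\alpha(\frac{\sigma_i}2(b+w_{K_i})-\mu)$ equal $\sigma_ix_*(1+o(1))$. They lie in $[-x_0,x_0]$ and can meet only the bump at $x_*$. When $\sigma_i=1$, the argument of $\omega$ in that bump is $(w_{K_i}-2\mu)/h$.

At $w^\circ=h\theta^\circ$, the second term of (11) vanishes on the whole sample. Every coordinate of $w^\circ$ has modulus $h$, so no observation meets the bump. Thus $\hat\mu_{w^\circ}$ is the sample mean, and $J_\lambda(w^\circ)=o(\rho)$.

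Now let $w\in W$ satisfy $\|w\|^2\le0.6r^2$. Then at least $d/7$ of its coordinates have modulus at most $0.85h$. Put $\mu=c_0\rho/2000$, and drop the nonnegative second term of (11), which can only decrease the left side of (1). At least $n/28$ observations then receive the full bump height, which is $c_0x_*^p\ge c_0\alpha\rho/64$. Therefore
$$\sum_i\phi\big(\alpha(f_w(X_i)-\mu)\big)\ge n\alpha\rho\Big(\frac{c_0}{1792}-\frac{c_0}{2000}-o(1)\Big)>0.$$
It follows that $J_\lambda(w)\ge\mu>J_\lambda(w^\circ)$.

Every global minimizer thus satisfies $\|\hat w\|^2>0.6r^2$. Since $\hat w\in W$, we have $\|\hat w\|^2\le h\max_\theta\langle\theta,\hat w\rangle$. So $\max_\theta\langle\theta,\hat w\rangle/\sqrt d\ge0.6r$. By (12) and $q>2$,
$$m_{\hat w}-m^*\ge\frac{\pi^{1/q}r}{40}\asymp\rho\,h^{-\frac{2-1/q}q+\frac1{2q}}\ge\rho h^{-1/q}\ge\lambda_1.\qquad∎$$

## B Proof of Results in Section 4

We use three standard facts.

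**(F1)** (Clarke, 1983, Theorem 2.7.2.) Let $F=\mathbb E\ell$, where $\ell$ is a random convex $t$-Lipschitz function on $\mathcal H$. Every element of $\partial F(u)$ is the expectation of a measurable selection of $\partial\ell(u)$.

**(F2)** (Pinelis, 1994, Theorem 3.5.) If $Y_1,\dots,Y_N$ are independent centered vectors in $\mathcal H$ with $\|Y_i\|\le c$, then $\mathbb P(\|\sum_iY_i\|\ge x)\le2\exp(-x^2/(2Nc^2))$.

**(F3)** (Sudakov's inequality.) Let $A:\mathcal H\to\mathbb R^N$ be linear with Hilbert–Schmidt norm at most $D$. The image of the unit ball has a Euclidean $\sigma D$-net of size at most $\exp(C/\sigma^2)$.

**Proof of Lemma 4.1.** By (3), $\phi(0)=0$ and $\phi'(0)=1$. So A2 gives $|\phi(x)-x|\le H|x|^p$. We also have $|\phi(x)|\le\log(1+|x|+C_p|x|^p)$.

Let $|z|\le19\alpha$, so that $|\ell_i(w)-z|\le20t_i$. Use the first bound when $t_i\le1$ and the second when $t_i>1$. This gives
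$$\Big|\sum_i\phi(\ell_i(w)-z)-\sum_{i:\,t_i\le1}\ell_i(w)+nz\Big|\le C\sum_i\log(1+t_i^p)\le Ck. \tag{13}$$
By (7), the second sum on the left has modulus at most $18n\alpha$. Moreover, $Ck=C\rho\,n\alpha<n\alpha$ when $n/k$ is large. Hence the first sum is positive at $z=-19\alpha$ and negative at $z=19\alpha$. This proves the first claim in (8). The second follows from A2, and the third from (13).

By (7) and (8), the average $\bar a=n^{-1}\sum_ia_i(w)$ satisfies $|\bar a-1|\le C\rho<1$. So the root is unique. By the implicit function theorem, it is a continuously differentiable function of the losses, with partial derivatives $a_i(w)/(n\bar a)$.

The derivative of $\ell_i$ at $w$ in the direction $u-w$ is at most $\ell_i(u)-\ell_i(w)$. Multiplying (5) by $n\alpha\bar a$ therefore gives
$$\sum_ia_i(w)\big(\ell_i(u)-\ell_i(w)\big)+k\bar a\langle w,u-w\rangle\ge-k\bar a\rho\|u-w\|.$$
Now (9) follows from $|\bar a-1|\le C\rho$, $\|w\|\le1$ and $2\langle w,u-w\rangle\le\|u\|^2-\|w\|^2$. ∎

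**Proof of Lemma 4.2.** Condition also on $(X_i)_{i\notin I}$. Let $\tau\in(0,1)$ be a small constant, fixed in Step 3, and take $t_0\le\tau$. Split the indices outside $I$ into
$$\mathcal M=\{i\notin I:t_i\le\tau\},\qquad\mathcal B=\{i:t_i>\tau\}.$$
By (7), $|\mathcal B|\le18k\tau^{-p}$. The constants in Steps 1 and 2 do not depend on $\tau$.

*Step 1: convex surrogates.* A *label* consists of a multiple $z'$ of $\alpha r^2$ in $[-19\alpha,19\alpha]$ and, for each $i\in\mathcal B$, a multiple $a_i'$ of $\tau^pr/t_i$ in $[0,H]$. A *guess* is a vector $y\in\prod_{i\in\mathcal M}[-t_i,t_i]$.

Given a label and a guess, define for $i\in\mathcal M$
$$\psi_i(s)=\phi'(y_i-z')\,s+|s-y_i|^p,\qquad|s|\le t_i,$$
and extend $\psi_i$ affinely to a differentiable convex function on $\mathbb R$. For small $\tau$,
$$\psi_i'\ge1-H(20\tau)^{p-1}-2(2\tau)^{p-1}\ge1/2.$$
Hence the function
$$G(w)=\sum_{i\in\mathcal M}\psi_i(\ell_i(w))+\sum_{i\in\mathcal B}a_i'\ell_i(w)+\frac k2\|w\|^2$$
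is strongly convex. Let $u$ minimize $G+|I|F_t$ over $W$. This point does not depend on $(X_i)_{i\in I}$.

Apply (F1) to the optimality condition at $u$. We obtain $g_i\in\partial\ell_i(u)$ for $i\notin I$, and a selection $g(x)$ of subgradients of $w\mapsto\alpha f_w(x)$ at $u$, such that
$$\Big\langle\sum_{\mathcal M}\psi_i'(\ell_i(u))g_i+\sum_{\mathcal B}a_i'g_i+ku+|I|\bar g,\ w-u\Big\rangle\ge0\qquad\text{for all }w\in W.$$
Here $\bar g=\mathbb E[g(X)\mid t(X)=t]$. Define
$$\widehat G=G+\sum_{i\in I}\ell_i,\qquad\Xi=\sum_{i\in I}\big(g(X_i)-\bar g\big),$$
$$b_i(w)=\ell_i(w)-\ell_i(u)-\langle g_i,w-u\rangle\ge0.$$
Convexity and $\psi_i'\ge1/2$ yield, for every $w\in W$,
$$\widehat G(w)-\widehat G(u)\ge\frac12\sum_{\mathcal M}b_i(w)+\frac k2\|w-u\|^2-\|\Xi\|\,\|w-u\|. \tag{14}$$
By (F2), with probability at least $1-2e^{-2U_t}$,
$$\|\Xi\|\le4t\sqrt{|I|U_t}\le18krt^\kappa\le18kr. \tag{15}$$

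*Step 2: a good guess locates the stationary point.* Let $w\in\mathcal S$. Take the label obtained by rounding $z(w)$ and $(a_i(w))_{i\in\mathcal B}$ toward zero. Suppose that (15) holds and that, for some $R\ge r$,
$$\sum_{\mathcal M}|\ell_i(w)-y_i|^p\le kR^2. \tag{16}$$

For $i\in\mathcal M$, put $\Delta_i=|\ell_i(w)-y_i|+|z(w)-z'|$. Then $\sum_{\mathcal M}\Delta_i^p\le4kR^2$. By A2,
$$|\phi'(y_i-z')-a_i(w)|\le H\Delta_i^{p-1}.$$
Write $x=|\ell_i(u)-y_i|$. Using Young's inequality in the last step, we get
$$\begin{aligned}&\psi_i(\ell_i(u))-\psi_i(\ell_i(w))-a_i(w)\big(\ell_i(u)-\ell_i(w)\big)\\&\qquad\ge x^p-\Delta_i^p-H\Delta_i^{p-1}(x+\Delta_i)\ge-C\Delta_i^p.\end{aligned}$$

For the remaining indices, the choice of the label and (8) give
$$\sum_{\mathcal B}|a_i'-a_i(w)|\,t_i\le18kr,\qquad\sum_I|1-a_i(w)|\,t\le C|I|t^p\le Ckr.$$
Insert these bounds into (9) and use $\rho\le r$. The result is
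$$\widehat G(u)-\widehat G(w)\ge-CkR^2-Ckr\|u-w\|.$$
Adding (14), and using (15) and $r\le R$, we conclude that
$$\sum_{\mathcal M}b_i(w)+k\|w-u\|^2\le C_1kR^2, \tag{17}$$
where $C_1$ depends only on $p$ and $H$.

*Step 3: improving the guess.* Fix $\tau$ small enough for Step 1 and such that $(4\tau)^{p-1}C_1\le1/16$. For $i\in\mathcal M$ we have $b_i(w)\le2t_i\|w-u\|\le4\tau$. So (17) gives
$$\sum_{\mathcal M}b_i(w)^p\le kR^2/16. \tag{18}$$

It remains to approximate the linear part. By Hölder's inequality and (7), every $h\in\mathcal H$ satisfies
$$\sum_{\mathcal M}|\langle g_i,h\rangle|^p\le(18k)^{1-p/2}\|Ah\|^p,\qquad Ah=\big(t_i^{p/2-1}\langle g_i,h\rangle\big)_{i\in\mathcal M}.$$
The squared Hilbert–Schmidt norm of $A$ is at most $\sum_{\mathcal M}t_i^p\le18k$. Apply (F3) with $\sigma$ a small constant multiple of $R^{(2-p)/p}$. We obtain a set $\mathcal C\subset\mathcal H$ with
$$\log|\mathcal C|\le CR^{-2(2-p)/p},$$
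such that every $h$ with $\|h\|\le\sqrt{C_1}R$ has some $c\in\mathcal C$ satisfying $\sum_{\mathcal M}|\langle g_i,h-c\rangle|^p\le kR^2/16$.

Each $c\in\mathcal C$ defines a new guess $y^c$, obtained by clipping $\ell_i(u)+\langle g_i,c\rangle$ to $[-t_i,t_i]$. This collection of guesses depends neither on $w$ nor on $(X_i)_{i\in I}$. By (17), we may choose $c$ corresponding to $h=w-u$. Then (18) gives
$$\sum_{\mathcal M}|\ell_i(w)-y_i^c|^p\le2\sum_{\mathcal M}b_i(w)^p+2\sum_{\mathcal M}|\langle g_i,w-u-c\rangle|^p\le k(R/2)^2.$$
Thus $y^c$ satisfies (16) with $R/2$ in place of $R$.

*Step 4: counting.* Let $R_0\in[5,10)$ be of the form $2^jr$. By (7), the guess $y=0$ satisfies (16) with $R=R_0$ for every $w\in W$. For each label, start from this guess and apply the construction of Step 3 repeatedly until $R=r$. This produces a tree of depth at most $C\log(2/r)$. Let $\mathcal N_I$ be the set of points $u$ at all nodes of all these trees.

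On $\Omega$, the logarithm of the number of labels is at most
$$\log(39/r^2)+\sum_{\mathcal B}\log\Big(1+\frac{Ht_i}{\tau^pr}\Big)\le Ck\log(2/r).$$
So the logarithm of the total number of nodes is at most
$$C\big(k+r^{-2(2-p)/p}\big)\log(2/r).$$
For small $t_0$ this is at most $U_t$, because $r\ge t^\beta$ and $\eta>2\beta(2-p)/p$.

By a union bound, (15) holds at every node with probability at least $1-2e^{-U_t}$. On that event, Steps 2 and 3 lead each $w\in\mathcal S$ to a node at which (16) holds with $R=r$. By (17), $\|w-u\|\le\sqrt{C_1}\,r$ there. ∎

**Proof of Lemma 4.3.** Fix $t\le t_0$. Let $I_0=\{i:t_i=t\}$ and $N_t=|I_0|\le18kt^{-p}$. For $i\in I_0$, write $D_i=\ell_i-F_t$.

Split $I_0$ recursively into four parts whose sizes differ by at most one. Stop at the largest level $j_t$ with $2^{-j_t}\ge r_t$. Since $r_t^2\ge t^{2\beta}\ge t^p$, a block $I$ at level $j$ satisfies
$$|I|\le\lceil N_t4^{-j}\rceil\le19kt^{-p}4^{-j}.$$
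For $j\ge1$, apply Lemma 4.2 with $r=2^{-j}$ to obtain $\mathcal N_I$. At the root, take $\mathcal N_{I_0}=\{w^*\}$.

Let $I$ be a block at level $j\ge1$, with parent $I'$. Neither $\mathcal N_I$ nor $\mathcal N_{I'}$ depends on $(X_i)_{i\in I}$. There are at most $e^{2U_t}$ pairs $(u,u')\in\mathcal N_I\times\mathcal N_{I'}$. By Hoeffding's inequality, with probability at least $1-2e^{-U_t}$, all pairs with $\|u-u'\|\le C2^{-j}$ satisfy
$$\Big|\sum_{i\in I}\big(D_i(u)-D_i(u')\big)\Big|\le Ct2^{-j}\sqrt{|I|U_t}\le Ck4^{-j}t^\kappa. \tag{19}$$
With the same probability, $|\sum_{I_0}D_i(w^*)|\le Ckt^\kappa$.

There are at most $2t^{-2}$ blocks for each $t$. So these events and those of Lemma 4.2 all hold, for all $t\le t_0$, except with probability
$$\sum_{t\le t_0}Ct^{-2}e^{-kt^{-\eta}}.$$
This is at most $e^{-k}$ for small $t_0$.

Suppose that they hold, and let $w\in\mathcal S$. For each block $I$ at level $j$, choose $u_I\in\mathcal N_I$ with $\|w-u_I\|\le C2^{-j}$. For each $i$, telescope $D_i(w)$ along the blocks containing $i$. Summing over $i$ gives
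$$\begin{aligned}\sum_{I_0}D_i(w)={}&\sum_{I_0}D_i(w^*)+\sum_{j=1}^{j_t}\ \sum_{I\text{ at level }j}\ \sum_{i\in I}\big(D_i(u_I)-D_i(u_{I'})\big)\\&+\sum_{I\text{ at level }j_t}\ \sum_{i\in I}\big(D_i(w)-D_i(u_I)\big).\end{aligned}$$
By (19), each level contributes at most $Ckt^\kappa$. Each $D_i$ is $2t$-Lipschitz, so the last term is at most $CN_tt\,r_t$ in modulus. Consequently,
$$\Big|\sum_{I_0}D_i(w)\Big|\le Ckt^\kappa\log(2/t)+Ckt^{\beta+1-p}+C\rho N_tt.$$
The same bound holds for $w=w^*$.

Finally, sum over the powers of two $t\le t_0$. The first two terms contribute at most $Ck$, since $\kappa>0$ and $\beta>p-1$. By (7), the third contributes at most $C\rho\,n\alpha=Ck$. ∎
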